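# Hybrid Branching-Time Logics with a Movable Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Weber's hybrid branching-time logics, a formula is evaluated at two nodes: the current one and the one named by the only state variable. Modalities move the first, while the second can only be rebound. We let a set $D$ of modalities move the variable as well. We determine the complexity of satisfiability for every $D$, assuming that "next", "eventually" and the members of $D$ are available at the current node.

On $k$-ary trees with fixed $k\ge2$, moving the variable by "previous" keeps the problem 2EXPTIME-complete. Moving it by "next" or by "once" makes it 3EXPTIME-complete, and allowing both makes it 4EXPTIME-complete. Each of "eventually", "infinitely often", "until" and "since" makes it TOWER-complete. We also give the classifications for finitely branching trees and for words.

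The upper bounds come from counting the positions of the variable that can be told apart from the other side of an edge.

## 1 Introduction

Hybrid logics let a temporal formula name a state and refer to it later. The number of names matters greatly. On words, satisfiability is EXPSPACE-complete with one state variable and non-elementary with two [10]. Weber [13, 14] carried the one-variable approach over to CTL-like logics and obtained 2EXPTIME-completeness. He also showed that adding the operator "from now on" makes the problem non-elementary, and attributed this to the ability to speak about three nodes at once.

His logics have a second restriction besides the number of nodes. Of the two nodes at which a formula is evaluated, only one can be moved by modalities. This paper asks what it costs to move the other. For a modality O, the *move* $\mathrm O_x$ applies O to the variable $x$ and leaves the current node where it is. The resulting logics lie between the one-variable and the two-variable logic, and every subformula still speaks about two nodes only.

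Let $C$ be the set of modalities available at the current node, and $D$ the set available as moves. Our main result is that, whenever $\{\mathrm X,\mathrm F\}\subseteq C$ and $D\subseteq C$, satisfiability is complete for the class in Table 1.

| $D\setminus\{\mathrm Y\}$ | $k$-ary trees, fixed $k\ge 2$ | finitely branching trees | words |
|---|---|---|---|
| $\emptyset$ | 2EXPTIME | 2EXPTIME | EXPSPACE |
| $\{\mathrm P\}$ | 3EXPTIME | 3EXPTIME | EXPSPACE |
| $\{\mathrm X\}$ | 3EXPTIME | TOWER | EXPSPACE |
| $\{\mathrm X,\mathrm P\}$ | 4EXPTIME | TOWER | EXPSPACE |
| contains F or $\mathrm F^\infty$, but neither U nor S | TOWER | TOWER | EXPSPACE |
| contains U or S | TOWER | TOWER | TOWER |

**Table 1.** The complexity of satisfiability. The case $D=\emptyset$ is that of [10, 13].

Thus two nodes already suffice for non-elementary complexity, and between the extremes there are exactly two further levels. At the current node, the choice of modalities beyond X and F makes no difference. At the variable, it decides everything.

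On trees, earlier extensions of Weber's logics strengthen the path formulas. Boolean combinations give 3EXPTIME-completeness, and unrestricted nesting is non-elementary [6, 14]. The closest work concerns words. Bozzelli and Peron [1] characterize the interval logic HS by a hybrid logic in which the variable and the current position can be swapped. Della Monica, Montanari, Puppis and Sala [3] prove that the fragment BE of HS is EXPSPACE-complete under homogeneity, by bounding the number of minimal witnesses that cross a point. That bound is the nearest predecessor of our Theorem 3.5, and our result for words extends theirs to all of HS.

We borrow two further ideas. Counting types along a word goes back to Etessami, Vardi and Wilke [4]. Comparing nested sets goes back to Stockmeyer [11] and was used for two-dimensional modal logics by Göller, Jung and Lohrey [5].

Section 2 defines the logics. Section 3 determines how much moves can distinguish. Section 4 derives the classification, using an automaton constructed in Section 5. Section 6 lists open problems.

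## 2 Preliminaries

*Trees* are rooted, finitely branching, without leaves, and labelled by sets of propositions. The root is $\varepsilon$, and $m\le n$ means that $m$ is an ancestor of $n$ or equal to it. A *$k$-ary tree* has node set $\{1,\dots,k\}^*$. We write $n\cdot d$ for the neighbour of $n$ in direction $d\in\{-1,1,\dots,k\}$, where $-1$ leads to the parent. *Words* are 1-ary trees, with positions $\mathbb N$.

Let $\exp_0(b)=b$, $\exp_{e+1}(b)=2^{\exp_e(b)}$ and $\mathrm{tow}(h)=\exp_h(1)$. TOWER consists of the problems decidable in time $\mathrm{tow}(f(|y|))$ on input $y$, for some elementary $f$. Hardness for TOWER refers to elementary reductions [9], and all other hardness to polynomial ones.

### 2.1 Hybrid Branching-Time Logics with Moves

The modalities are those of [13]. X provides EX, F provides EF and AF, and U provides $\mathrm E(\cdot\,\mathrm U\,\cdot)$ and $\mathrm A(\cdot\,\mathrm U\,\cdot)$. The modality $\mathrm F^\infty$ provides $\mathrm{EF}^\infty$ ("infinitely often on some path"). The past modalities are Y ("at the parent"), P ("once") and S ("since"). F, U, P and S include the present, and $\mathrm Y\alpha$ is false at the root. AX and AG are the usual duals.

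**Definition 2.1.** For sets $C,D$ of modalities, the formulas of $\mathrm{HB}(C;D)$ are built from propositions, $x$ and $\mathit{root}$ by

- Boolean connectives and the operators ${\downarrow}x$, $@_x$ and $@_{\mathit{root}}$,
- the operators O provided by $C$, and
- the *moves* $\mathrm O_x$, for the operators O provided by $D$.

Formulas are evaluated at a current node $n$ and a node $m$ named by $x$. Propositions and $\mathit{root}$ refer to $n$, and $x$ holds iff $n=m$. The formulas ${\downarrow}x\,\alpha$, $@_x\alpha$ and $@_{\mathit{root}}\alpha$ evaluate $\alpha$ at $(n,n)$, $(m,m)$ and $(\varepsilon,m)$, respectively. Regarding O as an operation on sets of nodes,

$$T,n,m\models \mathrm O\,\alpha\iff n\in \mathrm O\{n' : T,n',m\models\alpha\},$$
$$T,n,m\models \mathrm O_x\,\alpha\iff m\in \mathrm O\{m' : T,n,m'\models\alpha\},$$

and likewise for binary operators. A formula is *satisfiable* on a class of trees if it holds at some pair of nodes of a tree in the class.

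Weber's logics are the logics $\mathrm{HB}(C;\emptyset)$.

**Remark 2.2 (Using moves).** With a second variable $y$, the move $\mathrm O_x\alpha$ can be written as ${\downarrow}y\,@_x\,\mathrm O({\downarrow}x\,@_y\,\alpha)$. A typical use of moves is

$$\neg \mathrm P\neg \mathrm P_x\bigwedge_{i\le b}(p_i\leftrightarrow @_xp_i).$$

This says that every valuation in the past of the current node also occurs in the past of $x$.

### 2.2 Tree Automata

A *two-way alternating parity automaton* on $k$-ary trees maps each state and letter to a positive Boolean combination of pairs of a direction (or "stay") and a state. It accepts by a parity condition on the infinite paths of its runs.

**Proposition 2.3 (Vardi [12]).** For fixed $k$, such an automaton with $q$ states has an equivalent nondeterministic parity automaton with $2^{q^{O(1)}}$ states and $q^{O(1)}$ priorities.

The construction works letter by letter. Suppose that letters have $q^{O(1)}$ bits and that transitions can be evaluated in space $q^{O(1)}$. Then non-emptiness is decidable in time $2^{q^{O(1)}}$. For $k=1$ it is decidable in space $q^{O(1)}$, by the usual on-the-fly search.

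## 3 Expressivity

We first use moves to compare large objects stored at two nodes. We then show that, in the elementary cases, essentially nothing larger can be compared.

### 3.1 Comparing Nodes

**Definition 3.1.** A *colouring* $c$ over a finite set $\Pi$ of propositions assigns one of finitely many colours to every node of every tree, without regard to labels outside $\Pi$. Take disjoint copies $\Pi_0,\Pi_1$ of $\Pi$, and let $c_0,c_1$ be the colourings read from them. *Tests* for $c$ are formulas $eq_{ij}$, for $i,j\in\{0,1\}$, such that in all trees

$$T,n,m\models eq_{ij}\iff c_i(n)=c_j(m).$$

The *basic colouring* with $b$ bits is the valuation of $p_1,\dots,p_b$. Its tests are $\bigwedge_l(p_l^i\leftrightarrow @_xp_l^j)$.

A *diamond* $\Diamond$ is a unary operator, built from modalities, propositions and Boolean connectives, that preserves finite unions of sets of nodes, including the empty union. It *lifts* $c$ to the colouring

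$$(\Diamond c)(n)=\{\gamma : n\in\Diamond(c^{-1}(\gamma))\}.$$

Let $\Diamond^i$ be $\Diamond$ over copy $i$ of the propositions. Obtain $\Diamond^i_x$ from it by turning each modality into its move and each proposition $g$ into $@_xg$.

**Lemma 3.2.** If the $eq_{ij}$ are tests for $c$, then the following are tests for $\Diamond c$:

$$\neg\Diamond^i\neg\Diamond^j_x\,eq_{ij}\ \wedge\ \neg\Diamond^j_x\neg\Diamond^i\,eq_{ij}.$$

*Proof.* For every set $G$ of colours, $n\in\Diamond(c^{-1}(G))$ iff $(\Diamond c)(n)$ meets $G$. So $\Diamond^j_x\,eq_{ij}$ says that $c_i(n)\in(\Diamond c)_j(m)$, and the first conjunct says that $(\Diamond c)_i(n)\subseteq(\Diamond c)_j(m)$. The second gives the reverse inclusion. ∎

Colours will label the columns of a computation. A *skeleton of width $w$* is a finite tree of *separators* and *cells*. Its root is a separator, and every separator has at most two children. Each such child begins a *row*, a non-branching path of $w$ cells followed by a separator.

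Let $\mathit{hd}$ and $\mathit{side}$ be fresh propositions. A *handle* of a node $n$ is a node labelled $\mathit{hd}$ that is either $n$ itself or lies in the subtree of a child of $n$ labelled $\mathit{side}$.

**Definition 3.3.** A colouring has *capacity* $N$ on a class of trees if there are $w\ge N$ and colours $\gamma_1,\dots,\gamma_{w+1}$, the first $w$ of them distinct, with the following property. Every skeleton of width $w$ (non-branching, in the case of words) occurs somewhere in a tree of the class in such a way that

- no node of the skeleton lies in the subtree of a $\mathit{side}$-node, and
- the $j$-th cell of each row has exactly one handle, and this handle has $c_0=\gamma_j$ and $c_1=\gamma_{j+1}$.

**Proposition 3.4.** There are colourings with the following capacities whose tests use only the listed modalities and their moves. The tests are computable in time $b^{O(1)}$ or $2^{O(h)}$, respectively.

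| | modalities | capacity | class |
|---|---|---|---|
| (a) | none | $\exp_1(b)$ | $k$-ary, $k\ge1$ |
| (b) | X | $\exp_2(b)$ | $k$-ary, $k\ge2$ |
| (c) | P | $\exp_2(b)$ | $k$-ary, $k\ge2$ |
| (d) | X and P | $\exp_3(b)$ | $k$-ary, $k\ge2$ |
| (e) | F, or $\mathrm F^\infty$ | $\mathrm{tow}(h)$ | $k$-ary, $k\ge2$ |
| (f) | X | $\mathrm{tow}(h)$ | all trees |
| (g) | S, or U | $\mathrm{tow}(h)$ | $k$-ary, $k\ge1$ |

*Proof.* (a) Use the basic colouring, and let every cell be its own handle.

For (b)–(f), it suffices to find a node $z$ of the $k$-ary tree and $N$ labellings that give $z$ distinct colours $\gamma_1,\dots,\gamma_N$, also when the tree is attached below unlabelled nodes. Indeed, put $w=N$ and $\gamma_{N+1}=\gamma_1$. Give the $j$-th cell of each row an additional child labelled $\mathit{side}$. Label its subtree for $\gamma_j$ in copy 0 and for $\gamma_{j+1}$ in copy 1, and mark the copy of $z$ with $\mathit{hd}$. Complete the tree with unlabelled nodes.

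All propositions introduced below are fresh.

(b) Lift the basic colouring by $\Diamond\alpha=(\mathrm{EX})^b(g\wedge\alpha)$, and let $z$ be the root. There are at least $2^b$ nodes of depth $b$, so every set of basic colours can be realized.

(c) Lift the basic colouring by $\Diamond\alpha=\mathrm P(g'\wedge\alpha)$, and let $z$ have depth $2^b$. Every set of basic colours can be written on its ancestors.

(d) Lift the colouring of (b) by the diamond of (c), and let $z$ have depth $\exp_2(b)$. Distinct ancestors of $z$ have disjoint sets of descendants at distance $b$, so their (b)-colours can be chosen independently. Hence every set of (b)-colours can be realized.

(e) Let $c^0$ be the basic colouring with one bit. Let $c^l=\Diamond_lc^{l-1}$, where $\Diamond_l\alpha$ is $\mathrm{EF}(g_l\wedge\alpha)$ or $\mathrm{EF}^\infty(g_l\wedge\alpha)$. We claim that every set $G$ of $c^{l-1}$-colours realizable at a root is a $c^l$-colour realizable at a root.

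For each $\gamma\in G$, take an infinite path whose nodes carry $g_l$ and have $c^{l-1}$-colour $\gamma$. For $l=1$ this is a matter of labelling. For $l>1$, attach to every node of the path a tree realizing $\gamma$, and put no marker other than $g_l$ on the path. Hang these finitely many paths from an unlabelled finite path. Its first node has $c^l$-colour $G$. Thus $c^h$ takes at least $\mathrm{tow}(h)$ values at the root.

(f) Iterate the lifting with $\mathrm{EX}(g_l\wedge\alpha)$ instead. With $k=\mathrm{tow}(h+1)$, a node has enough children to list any set of colours of the previous level.

(g) Let $c^0$ be as in (e), and let $\pi_0$ be the word of length $N_0=2$ that lists its colours. Let $\pi_l$ consist of $2^{N_{l-1}}$ copies of $\pi_{l-1}$, called *blocks*, and let $N_l$ be its length. Mark every second block with a proposition $a=a_l$. Use $g=g_l$ to mark a different subset of positions in each block. Put

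$$\Diamond_l\alpha=\Big[a\wedge a\,\mathrm S\big(\neg a\wedge \neg a\,\mathrm S\,(\neg a\wedge g\wedge\alpha)\big)\Big]\vee\Big[\neg a\wedge \neg a\,\mathrm S\big(a\wedge a\,\mathrm S\,(a\wedge g\wedge\alpha)\big)\Big].$$

On $\pi_l^\omega$, this diamond ranges over the $g$-positions of the preceding block. Let $c^l=(c^{l-1},\Diamond_lc^{l-1})$, tested componentwise.

Outside a finite prefix of $\pi_l^\omega$, two positions have the same $c^l$-colour iff they are congruent modulo $N_l$. Indeed, by induction the first component identifies the position within its block, and the second then identifies the preceding block. With $\mathrm E(\cdot\,\mathrm U\,\cdot)$ in place of S, the same holds with the following block.

Label every node of depth $i$ with letter $i$ of $\pi_h^\omega$ in copy 0, and with letter $i+1$ in copy 1. All paths then look alike. Take $w=N_h-1\ge\mathrm{tow}(h)$, start the skeleton below the finite prefix, and let the cells be their own handles. ∎

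### 3.2 What Moves Cannot Distinguish

Call $(k,D)$ *tame* if either $k\ge2$ and $D\subseteq\{\mathrm X,\mathrm Y,\mathrm P\}$, or $k=1$ and $\mathrm U,\mathrm S\notin D$. Put $e=1+|D\cap\{\mathrm X,\mathrm P\}|$ in the first case and $e=1$ in the second. The set $C$ is arbitrary.

Let $\Phi$ consist of $x$ and the subformulas of a formula $\varphi$, and let $\ell=|\Phi|$. Write

$$\tau(n,m)=\{\psi\in\Phi: T,n,m\models\psi\},$$

and call the function $\tau(\cdot,m)$ the *view* of $m$. For adjacent nodes $u,v$, let $T_{uv}$ be the component containing $u$ after the edge between them is removed. The *rank* of $\varphi$ on $T$ is the maximum, over all such $(u,v)$, of the number of distinct restrictions to $T_{vu}$ of views of nodes in $T_{uv}$.

**Theorem 3.5.** For tame $(k,D)$, the rank of an $\mathrm{HB}(C;D)$-formula on any $k$-ary tree is at most $\exp_e(\ell^{O(1)})$.

*Proof.* Fix $u,v$, and put $V=T_{uv}$ and $W=T_{vu}$. A *step* is the direction $-1$ or, if $\mathrm X\in D$ or $k=1$, any direction.

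For $m\in V$, let $\nu_j(m)$ be the following function on sequences of at most $j$ steps. If the corresponding walk from $m$ exists, stays in $V$ and ends in $z$, its value is $\tau(u,z)$. Otherwise its value is $\bot$. Define

$$\eta_j(m)=(\nu_j(m),\ \mathit{Up}_j(m),\ \mathit{Down}_j(m)),$$

where, for $j\ge1$,

$$\mathit{Up}_j(m)=\{\eta_{j-1}(z):z\in V,\ z<m\}\quad\text{if }\mathrm P\in D\text{ or }k=1,$$
$$\mathit{Down}_j(m)=\{\eta_{j-1}(z):z\in V,\ z>m\}\quad\text{if }k=1.$$

In all other cases these sets are empty. By induction, $\eta_{j-1}(m)$ is a function of $\eta_j(m)$.

Let $m\ne m'$ be nodes of $V$ with $\eta_j(m)=\eta_j(m')$ and $j\ge1$. We need two facts.

(i) *For each step $d$, either neither of $m\cdot d$ and $m'\cdot d$ exists, or both lie in $V$ and have the same $\eta_{j-1}$.*

Since $x\in\tau(u,z)$ iff $z=u$, neither $m$ nor $m'$ is $u$. So no single step from them leaves $V$. Existence and $\nu_{j-1}(m\cdot d)$ can be read off $\nu_j(m)$. Suppose that $j\ge2$ and the sets $\mathit{Up}$ are in use. For a child,

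$$\mathit{Up}_{j-1}(m\cdot d)=\mathit{Up}_{j-1}(m)\cup\{\eta_{j-2}(m)\}.$$

For the parent, $\mathit{Up}_{j-1}(m\cdot{-1})$ is the union of the second components of the members of $\mathit{Up}_j(m)$, because $\mathit{Up}_{j-1}$ grows along a branch. Both are determined by $\eta_j(m)$. The sets $\mathit{Down}$ are symmetric.

(ii) *The nodes $m$ and $m'$ have the same ancestors in $W$ and, if $k=1$, the same descendants in $W$.*

This holds because one of $V$ and $W$ is a subtree and the other is its complement.

**Claim.** *If $\eta_j(m)=\eta_j(m')$, then the views of $m$ and $m'$ agree on $W$ for every $\psi\in\Phi$ with at most $j$ nested moves.*

We may assume $m\neq m'$, and use induction on $\psi$. Note that $\tau(u,m)=\tau(u,m')$.

- Propositions, $\mathit{root}$ and ${\downarrow}x\,\alpha$ do not depend on the variable. The formula $x$ is false on $W$ in both views. Boolean connectives are immediate.
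- $@_x\alpha$ and $@_{\mathit{root}}\alpha$ do not depend on the current node, so their values are recorded in $\tau(u,m)$.
- Every path that leaves $W$ passes through $u$. So the values on $W$ of an ordinary modality are determined by the values of its arguments on $W$, together with the values at $u$ of the formula itself and its arguments.
- $\mathrm Y_x\alpha$ and $\mathrm{EX}_x\alpha$ are handled by (i).
- A witness for $\mathrm P_x\alpha$ is $m$ itself, a strict ancestor in $V$, or an ancestor in $W$. In the first two cases, $m'$ or a strict ancestor of $m'$ has the same $\eta_{j-1}$. In the third, the same witness serves for $m'$, by (ii).
- On words, $\mathrm{EF}_x\alpha\equiv\mathrm{AF}_x\alpha$ is symmetric to $\mathrm P_x\alpha$, and $\mathrm{EF}^\infty_x\alpha$ does not depend on the variable.

This proves the claim. It remains to count the values of $\eta_\ell$.

Let $s\ge2$ bound the number of values of each $\nu_j$ with $j\le\ell$. If $k=1$ or $\mathrm X\notin D$, then $\nu_j(m)$ concerns at most $2\ell+1$ nodes, so we can take $s=\exp_1(\ell^{O(1)})$. Otherwise it concerns at most $(k+1)^{\ell+1}$ walks, and $s=\exp_2(\ell^{O(1)})$. This settles the case in which $k\ge2$ and $\mathrm P\notin D$.

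Let $t_j$ be the largest number of values that $\eta_j$ takes on a single branch. Along a branch, $\mathit{Up}_j$ grows and $\mathit{Down}_j$ shrinks, so together they change at most $2t_{j-1}$ times. Hence $t_j\le s(2t_{j-1}+1)$, and so $t_j\le t:=(3s)^{\ell+1}$ for all $j\le\ell$. This settles $k=1$.

Finally, let $k\geq 2$ and $\mathrm P\in D$, and let $r_j$ be the number of values of $\eta_j$ on $V$. Each set $\mathit{Up}_j(m)$ has at most $t$ elements, so $r_j\le s(r_{j-1}+1)^t$. By induction, $\log_2 r_j\le(3t)^{j+1}$. Thus $r_\ell\le 2^{s^{O(\ell^2)}}$, which is one exponential more than $s$. ∎

## 4 Complexity of the Satisfiability Problem

All lower bounds come from one reduction. It needs no counters, because the model may choose the width of the computation.

We use one-tape alternating machines whose computations all terminate and never leave the tape on the left. States are accepting, rejecting, existential or universal. Every non-halting configuration has a 0-successor and a 1-successor. A deterministic machine has no universal states, and its two successors coincide.

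**Proposition 4.1.** Fix such a machine $M$. From a non-empty input $y$ and tests for a colouring $c$, one can compute in polynomial time a formula $\varphi_y$, built from the tests with X, F and the hybrid operators, with the following properties.

1. If $\varphi_y$ is satisfiable on any tree, then $M$ accepts $y$.
2. Suppose that $M$ accepts $y$ in space $N\ge|y|+2$ and that $c$ has capacity $N$ on a class of trees. Then $\varphi_y$ is satisfiable on that class. For words, we assume here that $M$ is deterministic.

*Proof.* Write configurations as words over the set $\Gamma$ of tape symbols and pairs of a state and a tape symbol. A *tile* is a tuple $(a^-,a,a^+,q,d)$, where

- $a\in\Gamma$, $a^-\in\Gamma\cup\{\vdash\}$ and $a^+\in\Gamma\cup\{\dashv\}$;
- $q$ is a state, equal to the state in $a$ if there is one;
- $d\in\{0,1,\mathit{init}\}$, and if $d=\mathit{init}$ and $a$ is blank, then $a^+$ is blank or $\dashv$.

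The tile is *first* if $a^-={\vdash}$ and *last* if $a^+={\dashv}$. A tile *may follow* it if it has the form $(a,a^+,\cdot,q,d)$. A tile $(\cdot,a',\cdot,\cdot,d')$ *may lie below* it if

- $d'\in\{0,1\}$, and $a'$ is the symbol that the $d'$-successor has at a position with neighbourhood $a^-aa^+$;
- this transition does not carry the head onto $\dashv$; and
- both tiles are last or neither is.

We use one proposition per tile, together with $\mathit{cell}$ and $\#$. The formula $\mathit{first}$ is the disjunction of the first tiles. The following operator quantifies over the handles of the current node:

$$\Box\psi=(\mathit{hd}\to\psi)\wedge\mathrm{AX}(\mathit{side}\to\mathrm{AG}(\mathit{hd}\to\psi)).$$

Let $\varphi_y=@_{\mathit{root}}(\varphi_{\mathit{init}}\wedge\varphi_{\mathit{local}}\wedge\varphi_{\mathit{grid}})$.

The formula $\varphi_{\mathit{init}}$ uses EF and nested EX. It says that some $|y|+1$ consecutive cells carry the tiles of the first $|y|+1$ positions of the initial configuration, with $d=\mathit{init}$ and none of them last.

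The formula $\varphi_{\mathit{local}}$ says that the following holds everywhere.

- $\mathrm{AF}\neg\mathit{cell}$, and $\mathit{side}\to\mathrm{AG}\neg\#$.
- A cell does not carry $\#$ and carries exactly one tile. It has a handle, and all its handles carry its tile.
- A cell whose tile is not last has a child that is a cell whose tile may follow.
- A cell whose tile is last has a non-rejecting state. If this state is universal (existential), then for both (some) $d\in\{0,1\}$ it has a $\#$-child with a child that is a cell carrying a first tile with component $d$.

For the third formula, put

$$\mathit{left}=\mathrm{EX}(\mathit{cell}\wedge\neg\Box\neg x),$$
$$\mathit{above}=\mathrm{EF}(\#\wedge\mathrm{EF}x)\wedge\neg\mathrm{EF}(\#\wedge\mathrm{EX}\,\mathrm{EF}(\#\wedge\mathrm{EF}x)).$$

Thus $\mathit{above}$ says that there is exactly one $\#$ on the way down to $x$. Let $\mathit{vert}$ be the conjunction of $\neg(t\wedge@_xt')$ over all pairs of tiles such that $t'$ may not lie below $t$. Then

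$$\varphi_{\mathit{grid}}=\mathrm{AG}\big(\mathit{cell}\to\Box\,{\downarrow}x\,@_{\mathit{root}}\,\mathrm{AG}(\mathit{cell}\to\theta)\big),$$
$$\theta=(\mathit{left}\to\Box\,eq_{10})\wedge\Big(\mathit{above}\to\Box\big((eq_{00}\vee(\mathit{first}\wedge@_x\mathit{first}))\to(eq_{11}\wedge\mathit{vert})\big)\Big).$$

(1) In a model, choose one handle for each cell, and give the cell the colours of that handle. By $\varphi_{\mathit{local}}$, any sequence of cells that starts with a first tile and obeys "may follow" extends to a finite row ending with a last tile. The row obtained from $\varphi_{\mathit{init}}$ spells the initial configuration.

Suppose that a row $n_1,\dots,n_w$ spells a non-halting configuration. Let $n'_1,\dots,n'_{w'}$ be a row obtained after it for the choice $d$. The first conjunct of $\theta$ gives $c_1(n_j)=c_0(n_{j+1})$, and likewise in the second row. The formula $\mathit{above}$ holds at each $n_j$ when $x$ is a handle of a cell of the second row.

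Both $n_1$ and $n_1'$ are first. So $\mathit{vert}$ holds for their handles, and $c_1(n_1)=c_1(n_1')$. Hence $c_0(n_2)=c_0(n'_2)$, and the argument repeats column by column. It follows that $w=w'$ and that the second row spells the $d$-successor of the first.

All computations terminate. By induction on the height of the computation tree, every configuration obtained in this way is accepted, including the initial one.

(2) Take $w$ from Definition 3.3. Write an accepting computation tree of $M$ on a skeleton of width $w$, marking the cells with $\mathit{cell}$ and the separators with $\#$. Place the skeleton as in that definition, and copy the tiles to the handles. Then $\varphi_{\mathit{init}}$ and $\varphi_{\mathit{local}}$ hold.

The formula $\mathit{left}$ relates only consecutive cells of a row, and for these $eq_{10}$ holds. The formula $\mathit{above}$ relates only cells of consecutive rows. Since $\gamma_1,\dots,\gamma_w$ are distinct, the premise of the inner implication then holds only within a column. There $eq_{11}$ and $\mathit{vert}$ hold. ∎

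For the upper bounds, we first dispose of unbounded branching.

**Lemma 4.2.** Let $D\subseteq\{\mathrm Y,\mathrm P\}$. Satisfiability of $\mathrm{HB}(C;D)$ on all trees reduces in polynomial time to satisfiability on binary trees, with all ordinary modalities and with moves from $D\cap\{\mathrm P\}$.

*Proof.* We first remove $\mathrm Y_x$. We define $\psi^{[j]}$ so that, whenever $x$ has depth at least $j$, it evaluates $\psi$ with the $j$-th ancestor of $x$ in place of $x$. The operation fixes propositions and $\mathit{root}$. It commutes with Boolean connectives, ordinary modalities and $@_{\mathit{root}}$. The remaining cases are

$$x^{[j]}=(\mathrm{EX})^jx,\qquad({\downarrow}x\,\alpha)^{[j]}={\downarrow}x\,\alpha^{[0]},\qquad(@_x\alpha)^{[j]}=@_x\mathrm Y^j{\downarrow}x\,\alpha^{[0]},$$
$$(\mathrm Y_x\alpha)^{[j]}=@_x\mathrm Y^{j+1}\top\wedge\alpha^{[j+1]},\qquad(\mathrm P_x\alpha)^{[j]}=\mathrm P_x(@_x\mathrm Y^j\top\wedge\alpha^{[j]}).$$

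Then $\varphi^{[0]}$ is equivalent to $\varphi$ and has quadratic size.

Next, partition a binary tree into nodes labelled $\mathit{real}$, $\mathit{aux}$ and $\mathit{dead}$. A fixed CTL formula says that the root is real, that all children of dead nodes are dead, that every other node has a child that is not dead, and that no infinite path consists of auxiliary nodes. By König's lemma, the real nodes then form a finitely branching tree without leaves. Every such tree arises in this way.

Treat F and P as cases of U and S, and rewrite recursively:

$$\begin{aligned}
\mathrm{EX}\alpha&\mapsto\mathrm{EX}\,\mathrm E(\mathit{aux}\,\mathrm U\,(\mathit{real}\wedge\alpha)), & \mathrm Y\alpha&\mapsto\mathrm Y(\mathit{aux}\,\mathrm S\,(\mathit{real}\wedge\alpha)),\\
\mathrm E(\alpha\,\mathrm U\,\beta)&\mapsto\mathrm E((\mathit{real}\to\alpha)\,\mathrm U\,(\mathit{real}\wedge\beta)), & \alpha\,\mathrm S\,\beta&\mapsto(\mathit{real}\to\alpha)\,\mathrm S\,(\mathit{real}\wedge\beta),\\
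\mathrm{EF}^\infty\alpha&\mapsto\mathrm{EF}^\infty(\mathit{real}\wedge\alpha), & \mathrm P_x\alpha&\mapsto\mathrm P_x(@_x\mathit{real}\wedge\alpha),
\end{aligned}$$
$$\mathrm A(\alpha\,\mathrm U\,\beta)\mapsto\mathrm A\big((\mathit{real}\to\alpha)\,\mathrm U\,(\mathit{dead}\vee(\mathit{real}\wedge\beta))\big).$$

This preserves truth at pairs of real nodes. For the last rule, note that every finite path without dead nodes extends to an infinite one. Finally, conjoin $\mathit{real}\wedge@_x\mathit{real}$ and the fixed formula, evaluated at the root. ∎

**Theorem 4.3.** Let $\{\mathrm X,\mathrm F\}\subseteq C$ and $D\subseteq C$. On $k$-ary trees for each fixed $k\ge2$, on all finitely branching trees, and on words, satisfiability of $\mathrm{HB}(C;D)$ is complete for the class given in Table 1.

*Proof.* For the lower bounds, combine Propositions 3.4 and 4.1. The resulting formulas belong to $\mathrm{HB}(C;D)$ because $D\subseteq C$. A capacity on $k$-ary trees is also a capacity on all trees.

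Alternating space $\exp_e(|y|^{O(1)})$ is $(e+1)$-EXPTIME [2], and a clock makes all computations terminate. So (a)–(d), with $b$ polynomial in $|y|$, give hardness for 2EXPTIME, 3EXPTIME and 4EXPTIME. On words, (a) gives EXPSPACE-hardness via deterministic machines. Parts (e)–(g), with $h$ elementary in $|y|$, give all TOWER entries, again via deterministic machines.

Every formula translates into an MSO formula of linear size with two free node variables. So all the problems are in TOWER, by Rabin's decision procedure [7].

For tame $(k,D)$, Theorem 3.5 bounds the rank by some $r=\exp_e(\ell^{O(1)})$. Theorem 5.1 below and Proposition 2.3 then decide satisfiability in time $2^{r^{O(1)}}$, and in space $r^{O(1)}$ if $k=1$. This gives the elementary entries for fixed $k$. Lemma 4.2 gives those for all trees. ∎

In the interval logic HS *under homogeneity*, a proposition holds on an interval iff it holds at each of its points. As in [1], point intervals are allowed.

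**Corollary 4.4.** Satisfiability of full HS over $\mathbb N$ under homogeneity is EXPSPACE-complete.

*Proof.* Represent the interval $[m,n]$ by a pair $(n,m)$ satisfying $\mathrm Px$. Translate $p$ as $\neg\mathrm P(\neg p\wedge\mathrm Px)$, and put

$$\langle B\rangle\alpha\mapsto\mathrm{YP}(\mathrm Px\wedge\alpha),\qquad\langle\bar B\rangle\alpha\mapsto\mathrm{EX}\,\mathrm{EF}\alpha,$$
$$\langle E\rangle\alpha\mapsto\mathrm{EX}_x\mathrm{EF}_x(\mathrm Px\wedge\alpha),\qquad\langle\bar E\rangle\alpha\mapsto\mathrm Y_x\mathrm P_x\alpha.$$

These four modalities define the others (see [1]). The number of distinct subformulas grows linearly, and our upper bound depends only on this number. Hardness is known already for BE (see [3]). ∎

## 5 From Bounded Rank to Two-Way Tree Automata

Our automata use a parity condition. Büchi acceptance, as in [13], would not suffice, since $\neg\mathrm{EF}^\infty p$ is not Büchi-recognizable [8]. The proof below is independent of [13] and includes the case $D=\emptyset$.

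A formula $\varphi$ is satisfiable iff $\mathrm{EF}\,{\downarrow}x\,@_{\mathit{root}}\mathrm{EF}\varphi$ holds at $(\varepsilon,\varepsilon)$ in some tree. So it suffices to consider truth at this pair.

**Theorem 5.1.** Fix a tame $(k,D)$. Let $r\ge2^\ell$ bound the rank of an $\mathrm{HB}(C;D)$-formula $\varphi$ on all $k$-ary trees. There is a two-way alternating parity automaton with $r^{O(1)}$ states that is non-empty iff $\varphi$ holds at $(\varepsilon,\varepsilon)$ in some $k$-ary tree. Its letters have $r^{O(1)}$ bits, and its transitions can be evaluated in space $r^{O(1)}$.

*Proof.* The automaton reads a tree together with a compressed description of all views, and verifies that description.

*Annotations.* Let $R=\{0\}\cup(\{-1,1,\dots,k\}\times\{1,\dots,r\})$ be a set of *registers*. Besides its propositions, each node $n$ carries a map $\lambda_n:R\to2^\Phi$ and, for each direction $d$, a map $\mu_{n,d}:R\to R\setminus\{0\}$. It also shows whether it is the root and, if not, which child it is. The automaton checks this last piece of information directly.

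An annotation defines a register $\rho(n,m)$ and a *claimed type* $\sigma(n,m)$ for every pair of nodes:

$$\rho(m,m)=0,\qquad\rho(n\cdot d,m)=\mu_{n,d}(\rho(n,m))\ \text{ if $n\cdot d$ is farther from $m$ than $n$ is},$$
$$\sigma(n,m)=\lambda_n(\rho(n,m)).$$

The annotation is *correct* if $\sigma=\tau$.

Every tree has a correct annotation. For each node $n$ and neighbour $u=n\cdot d$, number the restrictions to $T_{nu}$ of the views of nodes in $T_{un}$. Assign to $(n,m)$ the register $(d,i)$ if $m\in T_{un}$ and its restricted view has number $i$. Assign the register 0 to $(n,n)$.

This register determines the view of $m$ on $T_{nu}$, or on the whole tree if it is 0. That region contains $n$, and it contains $T_{n'n}$ for every neighbour $n'$ of $n$ that is farther from $m$. So the register determines both $\tau(n,m)$ and the registers assigned to the pairs $(n',m)$. This defines $\lambda_n$ and $\mu_{n,d}$ on the registers in use. Their other values are arbitrary.

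*Conditions for correctness.* Write $[\psi](n,m)$ for the truth value of $\psi\in\sigma(n,m)$. We require the following.

**(L)** For all $n$ and $m$:

- Atoms and Boolean connectives have their proper values, and $[{\downarrow}x\,\alpha](n,m)=[\alpha](n,n)$.
- $[@_x\alpha](\cdot,m)$ and $[@_{\mathit{root}}\alpha](\cdot,m)$ do not change along edges. They agree with $[\alpha](\cdot,m)$ at $m$ and at $\varepsilon$, respectively.
- Every modality and every move satisfies its one-step unfolding. For example, $[\mathrm P_x\alpha](n,m)$ holds iff $[\alpha](n,m)$ holds, or $m\ne\varepsilon$ and $[\mathrm P_x\alpha](n,m\cdot{-1})$ holds. For $\mathrm{EF}^\infty$, the unfolding is $\mathrm{EF}^\infty\alpha\equiv\mathrm{EX}\,\mathrm{EF}^\infty\alpha$.

**(E)** Let $\psi$ begin with an ordinary operator provided by F, U or $\mathrm F^\infty$, and let $n$ not be a strict ancestor of $m$. Then $[\psi](n,m)$ is the value of that operator at $n$, applied to the claimed values of its arguments in $\sigma(\cdot,m)$.

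**(W)** If $k=1$, then for every $n$:

- For $\psi=\mathrm{EF}_x\alpha$ or $\mathrm{AF}_x\alpha$, infinitely many $m$ satisfy $[\alpha](n,m)\vee\neg[\psi](n,m)$.
- For $\psi=\mathrm{EF}^\infty_x\alpha$, the value $[\psi](n,n)$ is true iff infinitely many $m$ satisfy $[\alpha](n,m)$.

A correct annotation satisfies these conditions. Conversely, they imply by induction on $\psi$ that $[\psi]$ is the true value of $\psi$ everywhere.

Condition (L) alone suffices for atoms, connectives and hybrid operators. It also suffices for X, Y, P and S and for the moves by X, Y and P, because their unfoldings have unique solutions. For the other ordinary operators, (E) gives the true value except at the finitely many strict ancestors of $m$. The unfolding then gives it there, working upwards from $m$.

For $\mathrm{EF}_x\alpha$ and $\mathrm{AF}_x\alpha$ on words, the unfolding leaves just one possible error: the formula may be claimed at almost all $m$ although $\alpha$ holds at only finitely many. Condition (W) excludes this. For $\mathrm{EF}^\infty_x\alpha$, the unfolding makes the claimed value independent of $m$, and (W) fixes it.

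*Checking (L).* The automaton branches universally to every node $m$, and from there along every simple path. Infinite branches of these searches accept.

At a node $n$ of such a path, it stores $\rho(n',m')$ for all $n'$ within distance 1 of $n$ and all $m'$ within distance 1 of $m$. It also stores the direction it came from and whether it has so far moved only upwards. For $n=m$, these registers are obtained by visiting the neighbours of $m$.

After a step to a node $n^+$, the path from each $m'$ to each new neighbour of $n^+$ goes through $n^+$. So the new registers are obtained from the stored ones by the maps $\mu_{n^+,d}$.

A side computation visits the neighbours of $n$, collects the corresponding claimed types and $\sigma(n,n)=\lambda_n(0)$, and checks (L). As $k$ is fixed, all this takes $(|R|\cdot2^\ell)^{O(1)}=r^{O(1)}$ states.

*Checking (E).* The search knows whether $n$ is a strict ancestor of $m$. If it is not, every downward step in the subtree of $n$ leads away from $m$. So $\sigma(\cdot,m)$ on this subtree can be computed top-down from $\rho(n,m)$. According to the claimed value, the automaton runs the standard constant-size alternating parity automaton for the operator or for its negation, carrying one register along.

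*Checking (W).* As $R$ is finite, each condition in (W) is a Boolean combination, determined by $\lambda_n$, of statements "infinitely many $m>n$ have $\rho(n,m)=i$".

Consider the forest on $\mathbb N\times R$ in which the parent of $(z+1,j)$ is $(z,\mu_{z+1,-1}(j))$. For $m>n$, we have $\rho(n,m)=i$ iff $(m,0)$ is a descendant of $(n,i)$. The forest is finitely branching. By König's lemma, $(n,i)$ has infinitely many descendants with register 0 iff some infinite branch from $(n,i)$ consists of nodes that have such a descendant.

This is the property $\mathrm{EG}\,\mathrm{EF}(j=0)$ of the forest. An alternating automaton with $O(|R|)$ states checks it, or its negation, while moving right along the word.

Finally, the automaton checks that $\varphi\in\lambda_\varepsilon(0)$. It then accepts exactly the correctly annotated trees in which $\varphi$ holds at $(\varepsilon,\varepsilon)$. ∎

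## 6 Conclusion

We have classified the cost of moving the state variable in Weber's logics, provided that the current node may use X, F and every modality allowed as a move. On trees of fixed arity at least two, Y is free, X and P cost one exponential each, and every other modality leads to TOWER-completeness. In the elementary cases, the complexity is governed by the number of positions of the variable that can be distinguished across an edge.

Some questions remain.

- Our lower bounds use $D\subseteq C$. What happens when the variable may use modalities that the current node may not?
- Are the exponential steps in Table 1 matched by gaps in succinctness?
- Boolean combinations of path formulas also cost one exponential [6]. Does this cost add to that of the moves?
- What is the complexity of model checking on unravellings of finite Kripke structures?
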